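# Graphs with a min-max formula for partition into cliques with submodular costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In problem [PCliqW] of Gijswijt, Jost and Queyranne, the vertices of a graph $G$ are to be split into cliques of least total cost, where a clique $C$ costs $f(C)$. We ask for which graphs the linear relaxation is exact for all costs of a given kind. It is exact for every value-polymatroidal $f$ if and only if the matrix of maximal cliques of $G$ is strongly unimodular. We describe these graphs by forbidden induced subgraphs; among chordal graphs, and hence among interval graphs, the only obstruction is the gem. The relaxation is exact for every polymatroid rank function if and only if the matrix is restricted unimodular, and the dual system is then box-TDI for every submodular $f$. Both classes can be recognized in polynomial time. In each of them, [PCliqW] is polynomial for rational costs of the corresponding kind.

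**Keywords:** Partition into cliques; Min-max formula; Value-polymatroidal functions; Strongly unimodular matrices; Restricted unimodular matrices; Balanced matrices; Ptolemaic graphs.

## 1 Introduction

Let $G=(V,E)$ be a simple graph, and let $\mathcal C(G)$ be the family of its ***cliques***, that is, its non-empty sets of pairwise adjacent vertices. Given $f:2^V\to\mathbb R$ with $f(\emptyset)=0$, let $\overline\chi(G,f)$ be the least value of $\sum_{C\in\mathcal Q}f(C)$ over the partitions $\mathcal Q$ of $V$ into cliques. Gijswijt, Jost and Queyranne [10] studied the following problem.

**[PCliqW] Partition into cliques with weights**
**INPUT:** A graph $G$ and an oracle for the values of $f$.
**OUTPUT:** A partition attaining $\overline\chi(G,f)$.

Write $x(S)=\sum_{v\in S}x_v$. The linear relaxation of [PCliqW] and its dual are

$$\overline\chi^*(G,f):=\min\Big\{\sum_{C\in\mathcal C(G)}f(C)y_C:\ y\ge0,\ \sum_{C\ni v}y_C=1\text{ for all }v\in V\Big\}\tag{1}$$

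and the maximization of $x(V)$ subject to

$$x(C)\le f(C)\quad\text{for all }C\in\mathcal C(G).\tag{2}$$

If $f$ is non-decreasing, one may also require $x\ge0$, because the positive part of a solution of (2) is a solution. We say that the ***min-max formula*** holds for $(G,f)$ if $\overline\chi(G,f)=\overline\chi^*(G,f)$.

Two families of costs are considered in [10]. A ***polymatroid rank function*** is a non-decreasing submodular function with $f(\emptyset)=0$. It is ***value-polymatroidal*** if

$$f(S)\ge f(T)\ \Longrightarrow\ f(S+u)-f(S)\le f(T+u)-f(T)\quad\text{for all }S,T\subseteq V,\ u\notin S\cup T.\tag{3}$$

For a non-decreasing function, (3) already implies submodularity. The costs arising in max-coloring and probabilist coloring are value-polymatroidal, as are the rank functions of uniform matroids. The following facts about the min-max formula are collected in [10, Section 7].

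- It holds if $G$ is perfect and every clique costs $1$.
- It holds if $G$ is the line-graph of a bipartite multigraph and $f$ is submodular. This theorem of Jost [14] generalizes polymatroid intersection.
- It fails for a certain interval graph with a value-polymatroidal cost, although [PCliqW] is polynomial for such instances.

Perfect graphs are the graphs for which the formula holds hereditarily with unit costs. Which graphs play this role for the two families above? We obtain a complete answer in both cases, in terms of the incidence matrix of maximal cliques versus vertices.

- The formula holds for all value-polymatroidal costs exactly when this matrix is *strongly unimodular*: it is totally unimodular, and remains so when any one entry is set to zero.
- The formula holds for all polymatroid rank functions exactly when the matrix is *restricted unimodular*: it is totally unimodular whichever entries are set to zero.

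These matrices were studied by Commoner [3], Yannakakis [16], Crama, Hammer and Ibaraki [6], and Conforti and Rao [4]. To our knowledge they have not been related to [PCliqW]. Later work on the problem by Correa and Megow [5] concerns approximation under a bound on the size of the cliques. For unit costs, box-TDIness of (2) with $x\ge 0$ defines the box-perfect graphs [8]. Balanced matrices are a classical way to obtain integrality for arbitrary costs; see [13] for a recent use. Here the matrix of all cliques is unbalanced as soon as $G$ has a triangle, so the properties of $f$ must be used to select a suitable submatrix.

Section 2 states the two characterizations. The one for value-polymatroidal costs is proved in three steps: section 3 establishes the min-max formula, section 4 finds the forbidden induced subgraphs, and section 5 gives each of them a cost for which the formula fails. Section 6 treats submodular costs. Section 7 derives the algorithms.

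## 2 Rings of maximal cliques

A ***ring*** of length $k\ge2$ in $G$ is a sequence $(v_1,M_1,\dots,v_k,M_k)$ of distinct vertices and distinct maximal cliques with $v_i,v_{i+1}\in M_i$, indices being taken modulo $k$. It is ***odd*** if $k$ is odd. A ***chord*** of the ring is a pair $(v_j,M_i)$ with $v_j\in M_i$ and $j\notin\{i,i+1\}$. Thus odd rings are the cycles of length $2\pmod 4$ in the bipartite incidence graph of vertices and maximal cliques.

We call $G$ ***restricted unimodular*** if it has no odd ring, and ***strongly unimodular*** if each odd ring has at least two chords. These conditions are equivalent to the matrix properties of the same names [3, 4, 6, 16].

Both classes are closed under taking induced subgraphs. Indeed, a ring of $G[U]$ becomes a ring of $G$ with the same chords when its cliques are extended to maximal cliques of $G$. In particular a ***hole***, that is, an induced cycle of length at least four, gives a chordless ring of the same length.

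The following graphs are called ***obstructions***. Each contains a cycle $v_1\dots v_k$ with $k$ odd, and has no further vertices or edges except those listed.

- ***Odd hole:*** $k\ge5$.
- ***Gem:*** $k=3$, with a vertex $s$ adjacent to $v_1,v_2$ and a vertex $t$ adjacent to $v_2,v_3$.
- ***Wheel $W_4$:*** the gem together with the edge $st$.
- ***Type I:*** the edges $v_jv_1$ and $v_jv_k$ are added, for an even $j$ with $4\le j\le k-3$.
- ***Type II:*** $k\ge5$, the edge $v_2v_k$ is added, and a vertex $s$ is adjacent to $v_1$, to $v_2$, and possibly to $v_{k-1}$.

**Theorem 2.1** *For any graph $G$, the following are equivalent:*

- *i) $\overline\chi(G,f)=\overline\chi^*(G,f)$ for every value-polymatroidal $f$;*
- *ii) $G$ is strongly unimodular;*
- *iii) no induced subgraph of $G$ is an obstruction.*

Every obstruction other than the gem contains a hole. Chordal graphs without an induced gem are the ***Ptolemaic*** graphs [12]. Hence:

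**Corollary 2.2** *A chordal graph, and in particular an interval graph, satisfies the min-max formula for every value-polymatroidal cost if and only if it is Ptolemaic.*

A linear system is ***TDI*** if the dual program has an integral optimal solution for every integral objective with a finite maximum. It is ***box-TDI*** if this remains true after adding any lower and upper bounds on the variables.

**Theorem 2.3** *For any graph $G$, the following are equivalent:*

- *i) $\overline\chi(G,f)=\overline\chi^*(G,f)$ for every polymatroid rank function $f$;*
- *ii) system (2) is box-TDI for every submodular $f$;*
- *iii) $G$ is restricted unimodular.*

Bipartite graphs, block graphs and line-graphs of bipartite multigraphs are restricted unimodular. The two classes are different: a triangle completely joined to three independent vertices is Ptolemaic, but has a ring of length three.

## 3 The min-max formula in strongly unimodular graphs

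A sequence of cliques $C_1,\dots,C_m$, with repetitions allowed, is ***greedy*** if for $i<j$ there is no $v\in C_j\setminus C_i$ such that $C_i+v$ is a clique. The first lemma applies the exchange step of [10, Proposition 2.2] to fractional solutions.

**Lemma 3.1** *Let $G$ be any graph, let $f$ be value-polymatroidal, and let $y\in\mathbb Q_+^{\mathcal C(G)}$. There is $y'\ge0$ of no greater cost, with $\sum_{C\ni v}y'_C=\sum_{C\ni v}y_C$ for all $v$, whose support is the set of terms of a greedy sequence.*

*Moreover, suppose that $y$ is feasible for (1) and that $K$ is a most expensive clique in its support. Then any maximal clique $M\supseteq K$ can be taken as the first term.*

**Proof** Multiply $y$ by a common denominator and regard it as a list of cliques. Select a most expensive member $C$. While another member $T$ contains a vertex $v\notin C$ such that $C+v$ is a clique, move $v$ from $T$ to $C$, and discard $T$ if it becomes empty. Since $f(C)\ge f(T)\ge f(T-v)$, condition (3) gives

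$$f(C+v)+f(T-v)\le f(C)+f(T).$$

The selected member remains a most expensive one, and each vertex is covered as often as before.

When no move is left, set the selected member aside as $C_1$, and repeat with the remaining list. The union of the remaining members never grows, so the resulting sequence is greedy. Dividing by the denominator gives $y'$.

For the last statement, select $K$ first and move into it the vertices of $M\setminus K$, each of which lies in some other member. □

The next lemma is the decomposition theorem of Conforti and Rao [4], in the form we need. We include a proof for completeness.

**Lemma 3.2** *[4] Let $B$ be a bipartite graph that has a cycle of length $2\pmod4$, and in which every such cycle has at least two chords. Then its nodes can be partitioned into $X$ and $Y$ so that the edges between $X$ and $Y$ are exactly the pairs in $P\times Q$, for some $P\subseteq X$ and $Q\subseteq Y$ with $|P|,|Q|\ge2$.*

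**Proof** We first find a cycle of length four. Let $Z$ be a shortest cycle of length $2\pmod4$. By minimality, each chord divides $Z$ into two paths of length $3\pmod4$. Take two chords. If they did not cross, replacing the two paths they cut off by the chords themselves would give a shorter cycle of length $2\pmod4$.

So the chords cross. Their ends divide $Z$ into four paths of lengths $p_1,\dots,p_4$, with $p_i+p_{i+1}\equiv3\pmod4$. We may assume that $p_1$ and $p_3$ are even; they are congruent modulo $4$. These two paths and the two chords form a cycle of length $p_1+p_3+2\equiv2\pmod4$. Minimality gives $p_2=p_4=1$, so the other two paths and the chords form a cycle of length four.

Extend this cycle to a maximal complete bipartite subgraph, with sides $P$ and $Q$. Let $B'$ be obtained from $B$ by deleting the edges of $P\times Q$. Suppose that $B'$ has a path from $P$ to $Q$, and let $p\,r_1\dots r_m\,q$ be a shortest one. Then $m\ge2$ is even and no $r_i$ lies in $P\cup Q$. Among the $r_i$, only $r_1$ has a neighbor in $P$, and only $r_m$ has a neighbor in $Q$.

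By maximality, $r_1$ has a non-neighbor $p'\in P$, and $r_m$ has a non-neighbor $q'\in Q$. In $B$, the cycle $p\,r_1\dots r_m\,q$ has no chord, and the cycle $p\,r_1\dots r_m\,q\,p'q'$ has only the chord $pq$. One of their lengths $m+2$ and $m+4$ is $2\pmod4$, a contradiction. We may therefore take $X$ to be the set of nodes reachable from $P$ in $B'$. □

A $0/1$ matrix is ***balanced*** if it has no square submatrix of odd order with exactly two ones in each row and each column. Berge [1] proved that if $A$ is balanced, the polyhedron $\{y\ge0:Ay\le\mathbf1\}$ is integral.

The matrix of a greedy sequence is obtained from a matrix of maximal cliques by erasing each vertex from some position onwards. Chakrabarty, Grant and Könemann [2] call this a priority version of the matrix, and observe that it can destroy integrality even for interval matrices. Strong unimodularity prevents this.

**Lemma 3.3** *In a strongly unimodular graph, the incidence matrix of any greedy sequence is balanced.*

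**Proof** Suppose not. Then there are an odd $k\ge3$, a set $R=\{v_1,\dots,v_k\}$ and terms $K_1,\dots,K_k$ of the sequence with $K_i\cap R=\{v_i,v_{i+1}\}$. Extend each $K_i$ to a maximal clique $M_i$. Since the sequence is greedy,

$$K_j\cap M_i\subseteq K_i\quad\text{whenever $K_i$ comes before $K_j$ in the sequence.}\tag{4}$$

No $K_i$ contains another, so (4) shows that the $M_i$ are distinct. Let $B$ be the bipartite incidence graph on $R\cup\{M_1,\dots,M_k\}$. The odd ring $(v_1,M_1,\dots,v_k,M_k)$ is a Hamiltonian cycle $Z$ of $B$.

Apply Lemma 3.2 to $B$, and let $F$ be the set of edges of $Z$ between $X$ and $Y$. Then $|F|$ is even and positive. Put $F_i=\{v:(v,M_i)\in F\}$.

We claim that the sets $F_i$ form a chain. Suppose that $K_i$ comes before $K_j$, that $F_i\neq\emptyset$, and that $v\in F_j$. Both $M_i$ and $v$ are ends of edges between $X$ and $Y$. These edges form a complete bipartite graph, so $(v,M_i)$ is one of them. By (4), $v\in K_i\cap R=\{v_i,v_{i+1}\}$. Hence $(v,M_i)$ is an edge of $Z$, and $v\in F_i$. This proves the claim.

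Each $F_i$ has at most two elements, and each vertex lies in at most two of the $F_i$. As they form a chain, at most two of them are non-empty. They cannot both have two elements, since $Z$ contains no cycle of length four. Thus $|F|=2$, and the two edges of $F$ share a node $z$. The path $Z-z$ then lies entirely in $X$ or entirely in $Y$, and the other side is $\{z\}$. This contradicts $|X|,|Y|\ge2$. □

We prove the formula in a stronger form, in the style of Greene and Kleitman, where a vertex $v$ may be left uncovered at a price $\pi_v$.

**Theorem 3.4** *Let $G$ be strongly unimodular and $f$ value-polymatroidal. Then $\overline\chi(G,f)=\overline\chi^*(G,f)$. Moreover, for every $\pi\in\mathbb R_+^V$,*

$$\min_{U\subseteq V}\big(\pi(U)+\overline\chi(G-U,f)\big)=\max\{x(V):\ x\text{ satisfies (2) and }0\le x\le\pi\}.$$

**Proof** The constraint $x\ge0$ does not affect the maximum. By duality, the maximum equals the least value of

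$$\sum_Cf(C)y_C+\sum_v\pi_v\Big(1-\sum_{C\ni v}y_C\Big)$$

over all $y\ge0$ with $\sum_{C\ni v}y_C\le1$ for every $v$. This polytope has rational vertices, so by Lemma 3.1 some optimal $y$ is supported on a greedy sequence. By Lemma 3.3 and Berge's theorem, the face on which all other variables vanish is integral. An integral optimal solution is a partition into cliques of some $G-U$, which proves the displayed equality.

For the first statement take $\pi_v=f(\{v\})$. □

This proves ii) $\Longrightarrow$ i) in Theorem 2.1.

## 4 Forbidden induced subgraphs

We now prove iii) $\Longrightarrow$ ii).

**Proposition 4.1** *A graph that is not strongly unimodular contains an obstruction as an induced subgraph.*

**Proof** Call a ring *bad* if it is odd and has at most one chord. Let $(v_1,M_1,\dots,v_k,M_k)$ be a shortest bad ring, and let $R=\{v_1,\dots,v_k\}$. Number the ring so that its chord, if there is one, is $(v_j,M_k)$ with $2\le j\le k-1$. Then $j$ is even, because $(v_1,M_1,\dots,v_j,M_k)$ is a chordless ring of length $j<k$.

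Suppose that $k=3$. Then $v_3\notin M_1$ and $v_1\notin M_2$. By maximality of these cliques, some $s\in M_1$ is non-adjacent to $v_3$, and some $t\in M_2$ is non-adjacent to $v_1$. The five distinct vertices $v_1,v_2,v_3,s,t$ induce a gem or a $W_4$. From now on $k\ge5$.

*Claim. Any two adjacent vertices of $R$ lie in a common $M_i$.*

Otherwise some maximal clique $N$ contains two vertices of $R$ that lie in no common $M_i$. In particular, $N$ is not on the ring. For $v_a,v_b\in N$ with $a<b$, consider the ring

$$Z_{ab}=(v_a,M_a,\dots,M_{b-1},v_b,N).$$

It has length $b-a+1$, and its chords are the pairs $(v_l,N)$ with $v_l\in N$ and $a<l<b$.

Suppose that $N\cap R=\{v_a,v_b\}$, so that $2\le b-a\le k-2$. The rings $Z_{ab}$ and $(v_1,\dots,v_a,N,v_b,\dots,v_k,M_k)$ are both shorter than $k$ and have at most one chord each. Their lengths add up to $k+2$, so one of them is bad, a contradiction.

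So $|N\cap R|\ge3$. Let $a<l<b$ be three successive indices of vertices of $N\cap R$. The rings $Z_{al}$ and $Z_{lb}$ are chordless and shorter than $k$, so they are even. Hence $Z_{ab}$ is odd, and it has exactly one chord. Its length must therefore be $k$. Thus $N\cap R=\{v_1,v_l,v_k\}$ with $l$ even. Also $v_l\notin M_k$, by the choice of $N$. Now consider the rings

$$(v_1,M_1,\dots,v_l,N,v_k,M_k)\qquad\text{and}\qquad(v_l,M_l,\dots,v_k,M_k,v_1,N).$$

They have odd lengths $l+1$ and $k-l+2$. Each has one chord at $N$, and can have a second chord only if it passes through $v_j$.

- If the original ring has no chord, both are bad. One is shorter than $k$, since their lengths add up to $k+3<2k$.
- If $j>l$, the first is bad and has length $l+1<k$.
- If $j<l$, then $l\ge4$, so the second is bad and has length at most $k-2$.

Each case is a contradiction, which proves the claim.

By the claim, $G[R]$ is an odd hole if the ring has no chord, and is of type I if $4\le j\le k-3$. Reversing the ring if necessary, we are left with $j=2$. Then $G[R]$ is the cycle $v_1\dots v_k$ together with the edge $v_2v_k$.

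Since $v_k\notin M_1$, some $s\in M_1$ is non-adjacent to $v_k$. This vertex is outside $R$ and is adjacent to $v_1$ and $v_2$. If it has no neighbor among $v_3,\dots,v_{k-2}$, then $G[R+s]$ is of type II. Otherwise let $l\ge 3$ be the smallest index of a neighbor of $s$, so that $l\le k-2$. We find a shorter bad ring in each of three cases.

- If $l=3$, take a maximal clique $N\supseteq\{s,v_2,v_3\}$. The ring $(v_1,M_1,s,N,v_2,M_k)$ has length three, and its only chord is $(v_2,M_1)$.
- If $l\ge5$ is odd, then $s\,v_2\dots v_l$ is an odd hole of length $l<k$.
- If $l$ is even, take a maximal clique $N\supseteq\{s,v_l\}$. It avoids $v_1$ and $v_2$, which are non-adjacent to $v_l$. It also avoids $v_3,\dots,v_{l-1}$, which are non-adjacent to $s$. So $(v_1,M_1,s,N,v_l,M_{l-1},\dots,M_2,v_2,M_k)$ is a ring of odd length $l+1<k$ whose only chord is $(v_2,M_1)$.

These contradictions complete the proof. □

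## 5 Value-polymatroidal costs on the obstructions

Two functions suffice for all the obstructions. Both are defined on a ground set partitioned into three classes $L$, $D$ and $H$, which may be empty.

**A cost with four positive values** Let $\varphi(\emptyset)=0$, and for $S\neq\emptyset$ let

$$\varphi(S)=\begin{cases}2&\text{if $S$ consists of one element of $L$,}\\3&\text{if }S\subseteq D,\\5&\text{if }S\cap H\ne\emptyset,\\4&\text{otherwise.}\end{cases}$$

For $u\notin S$, the increment $\varphi(S+u)-\varphi(S)$ depends only on $\varphi(S)$ and the class of $u$:

| $\varphi(S)$ | 0 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $u\in L$ | 2 | 2 | 1 | 0 | 0 |
| $u\in D$ | 3 | 2 | 0 | 0 | 0 |
| $u\in H$ | 5 | 3 | 2 | 1 | 0 |

Each row is non-negative and non-increasing, so $\varphi$ is value-polymatroidal.

**A cost for the wheel** Suppose that $|L|=|D|=2$ and $|H|=1$. The *pattern* of a set lists the classes of its elements. Let $\psi(\emptyset)=0$, let $\psi$ take the values below, and let $\psi(S)=48$ for every other set.

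| pattern | $L$ | $H$ | $D$ | $LL$ | $DD$ | $LD$ | $LH$ | $DH$ | $LDH$ |
|---|---|---|---|---|---|---|---|---|---|
| $\psi$ | 20 | 25 | 30 | 40 | 40 | 41 | 42 | 43 | 47 |

**Lemma 5.1** *The function $\psi$ is value-polymatroidal.*

**Proof** For $u\notin S$ and $|S|=0,1,2,3,4$, the increment $\psi(S+u)-\psi(S)$ lies respectively in

$$\{\psi(\{u\})\},\qquad[10,\psi(\{u\})],\qquad[4,8],\qquad[0,1],\qquad\{0\}.$$

So $\psi$ is non-decreasing, and (3) holds when $|S|>|T|$. It also holds when $\psi(S)=48$. In all other cases, $\psi(S)\ge\psi(T)$ forces $|S|=|T|\le3$, and we must show that

$$\psi(S+u)-\psi(T+u)\le\psi(S)-\psi(T).$$

If $\psi(S)>\psi(T)$, then for $|S|=1,2,3$ the right side is at least $5,1,1$ respectively, and the left side is at most $3,1,0$. If $\psi(S)=\psi(T)$, then $S$ and $T$ have the same pattern or $\{S,T\}=\{L,D\}$. In both cases the left side is zero. □

**Proposition 5.2** *Every obstruction $G$ has a value-polymatroidal cost $f$ with $\overline\chi^*(G,f)<\overline\chi(G,f)$.*

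**Proof** Let $R=\{v_1,\dots,v_k\}$ and $L=V\setminus R$. Let $C_i=\{v_i,v_{i+1}\}$, with $s$ added to $C_1$ and $t$ added to $C_2$ when these vertices are present. The cliques $C_1,\dots,C_k$ and the singletons of $L$ cover every vertex twice. Giving each of them weight $1/2$ yields a solution of (1). Hence, if $x$ satisfies (2) with equality on all these cliques, then $\overline\chi^*(G,f)=x(V)$.

Suppose first that $G\neq W_4$. Choose $H'\subseteq H\subseteq R$ as follows.

| $G$ | $H$ | $H'$ |
|---|---|---|
| odd hole | $\emptyset$ | $\emptyset$ |
| gem | $\{v_2\}$ | $\emptyset$ |
| type I | $\{v_{j-1},v_j,v_{j+1}\}$ | $\{v_{j-1},v_{j+1}\}$ |
| type II | $\{v_2,v_3\}$ | $\{v_3\}$ |

Put $D=R\setminus H$ and $f=\varphi$. Let $x$ equal $2$ on $L$, $7/2$ on $H'$, and $3/2$ on $R\setminus H'$. Then $x(C_i)=5$ if $C_i$ meets $H$. Otherwise $C_i\subseteq D$ and $x(C_i)=3$. So all the required equalities hold.

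A maximal clique other than the $C_i$ is a triangle in $R\setminus H'$ or the edge $sv_{k-1}$. Thus every clique has $x(C)\le5$, which gives (2) for cliques meeting $H$. A clique avoiding $H$ is a singleton of $L$, a subset of $D$ with at most two elements, or an edge between $L$ and $D$. Its weight is then at most $2$, $3$ or $7/2$, against a cost of $2$, $3$ or $4$.

Therefore $\overline\chi^*(G,\varphi)=x(V)$. This is not an integer, since $|R|$ is odd, whereas $\overline\chi(G,\varphi)$ is an integer.

For $G=W_4$, take $H=\{v_2\}$, $D=\{v_1,v_3\}$ and $f=\psi$. Let $x$ equal $7$ on $v_2$ and $20$ elsewhere. The table of $\psi$ shows that $x$ satisfies (2), with equality exactly on

$$C_1,\quad C_2,\quad C_3,\quad\{s\},\quad\{t\},\quad\{s,t\}.$$

Each of these contains an even number of the three vertices of $R$. So every partition uses a clique with $f(C)>x(C)$, and costs more than $x(V)=\overline\chi^*(G,\psi)$. □

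For example, the gem has $\overline\chi^*(G,\varphi)=17/2$ and $\overline\chi(G,\varphi)=9$.

**Proof of Theorem 2.1** It remains to prove i) $\Longrightarrow$ iii). Suppose that $G[U]$ is an obstruction, with the cost $f$ of Proposition 5.2. The function $f'(S)=f(S\cap U)$ is value-polymatroidal on $V$. Solutions for $G$ give solutions for $G[U]$ by intersecting the cliques with $U$. Solutions for $G[U]$ extend to $G$ by adding singletons of cost zero. Both operations preserve cost and integrality, so $\overline\chi^*(G,f')<\overline\chi(G,f')$. □

## 6 Submodular costs and restricted unimodular graphs

Rings can be defined in any finite family $\mathcal H$ of subsets of $V$, with the members of $\mathcal H$ in place of the maximal cliques. We use three known facts.

- (a) A family without odd rings has a totally unimodular incidence matrix [3].
- (b) A matrix is totally unimodular if and only if every set of its rows can be signed so that their sum has entries in $\{0,\pm1\}$. This is Ghouila-Houri's criterion.
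- (c) A system is box-TDI if, for every real objective with a finite maximum, some optimal dual solution is supported on rows that form a totally unimodular matrix [15, Theorem 5.35].

The next proof uses the uncrossing method of Edmonds and Giles [9]. When $\mathcal H$ is the family of stars of a bipartite multigraph, the statement is Jost's theorem, as given in [10, Theorem 7.1].

**Theorem 6.1** *Let $\mathcal H$ be a family without odd rings, and let $f_M$ be a submodular function on $M$ for each $M\in\mathcal H$. Then the following system is box-TDI:*

$$x(C)\le f_M(C)\quad\text{for all }M\in\mathcal H\text{ and }\emptyset\neq C\subseteq M.\tag{5}$$

**Proof** Fix an objective with a finite maximum. The optimal dual solutions form a polytope. Choose one that maximizes $\sum y_{M,C}|C|^2$.

For each $M$, the sets $C$ with $y_{M,C}>0$ form a laminar family. Indeed, if two of them intersected without being nested, we could shift a small weight from both to their union and their intersection. This preserves feasibility, does not increase the cost, and increases the chosen sum.

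Take any set of rows in the support of $y$, and let $\mathcal L_M$ be the laminar family of those belonging to $M$. Give $C\in\mathcal L_M$ the sign $(-1)^d$, where $d$ is the number of members of $\mathcal L_M$ strictly containing $C$. The signed sum over $\mathcal L_M$ is the incidence vector of a set $M'\subseteq M$.

The family of the sets $M'$ has no odd ring. By (a) and (b), there are signs $\varepsilon_M$ for which the signed sum of their incidence vectors has entries in $\{0,\pm1\}$. Multiplying the signs in $\mathcal L_M$ by $\varepsilon_M$ gives a signing of our rows as required in (b). So the support of $y$ is totally unimodular, and (c) applies. □

For the converse, we turn an odd ring into cliques of which consecutive ones cannot be merged.

**Lemma 6.2** *If $G$ has an odd ring, then it has cliques $C_1,\dots,C_k$, with $k\ge3$ odd, such that every vertex lies in at most two of them and, for each $i$ modulo $k$, the cliques $C_i$ and $C_{i+1}$ intersect but their union is not a clique.*

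**Proof** Let $(v_1,M_1,\dots,v_k,M_k)$ be a shortest odd ring, with vertex set $R$. Let $C_i$ consist of $v_i$, $v_{i+1}$ and those vertices of $M_i\setminus R$ that lie in at most two of $M_1,\dots,M_k$. By symmetry, we only have to show that $C_1\cup C_2$ is not a clique.

If $k=3$, then $C_1\cup C_2$ contains the symmetric difference of $M_1$ and $M_2$. That set contains two non-adjacent vertices, because $M_1$ and $M_2$ are distinct maximal cliques.

Let $k\ge5$, and suppose that some $z\notin R$ lies in three of the $M_i$. These divide the ring into arcs with $r_1,r_2,r_3\ge1$ vertices, where we may assume $r_3\ge2$. Closing arcs through $z$ gives rings of lengths $r_1+1$, $r_2+1$ and $r_1+r_2+1$. All are shorter than $k$ and one is odd, a contradiction. Hence $M_i\setminus R\subseteq C_i$ for all $i$.

We may assume that $v_1$ and $v_3$ are adjacent. A maximal clique containing both is $M_1$ or $M_2$, since there is no ring of length three. By symmetry, assume $v_3\in M_1$. Then $M_1$ and $M_2$ both contain $v_2$ and $v_3$.

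Suppose that one of them, say $N$, contains some $v_l$ with $4\le l\le k$, and let $N'$ be the other. The rings

$$(v_3,M_3,\dots,v_l,N)\qquad\text{and}\qquad(v_2,N',v_3,M_3,\dots,v_l,N)$$

have lengths $l-2$ and $l-1$, which again contradicts minimality. Therefore $C_1\cup C_2=M_1\cup M_2$, and this is not a clique. □

**Proof of Theorem 2.3** iii) $\Longrightarrow$ ii): Apply Theorem 6.1 to the maximal cliques, with $f_M$ the restriction of $f$. Systems (2) and (5) then differ only by repeated inequalities.

ii) $\Longrightarrow$ i): Use the objective $x(V)$.

i) $\Longrightarrow$ iii): Suppose that $G$ has an odd ring. Take $C_1,\dots,C_k$ from Lemma 6.2, and put

$$f(S)=2|S|-|\{i:C_i\subseteq S\}|.$$

The indicator of $C_i\subseteq S$ is a supermodular function of $S$, and each vertex lies in at most two of the $C_i$. So $f$ is a polymatroid rank function. Giving weight $1/2$ to each $C_i$ and completing with singletons shows that $\overline\chi^*(G,f)\le2|V|-k/2$.

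In a partition into cliques, $C_i$ and $C_{i+1}$ cannot both be contained in parts: they intersect, so they would lie in the same part. Thus at most $(k-1)/2$ of the $C_i$ are contained in parts, and $\overline\chi(G,f)\ge2|V|-(k-1)/2$. □

## 7 Algorithms for [PCliqW]

In this section the values of $f$ are rational. Polynomial time means polynomial in $n=|V|$ and in a bound on the encoding length of these values.

**Theorem 7.1** *Strongly unimodular graphs and restricted unimodular graphs can be recognized in polynomial time. Moreover, [PCliqW] can be solved in polynomial time if*

- *i) $G$ is strongly unimodular and $f$ is value-polymatroidal, or*
- *ii) $G$ is restricted unimodular and $f$ is a polymatroid rank function.*

**Proof** By Theorem 2.1, a graph in either class has no induced gem or $W_4$, and this can be tested directly. In such a graph the neighborhood of a vertex induces no path or cycle on four vertices, so it is chordal. Hence each vertex lies in at most $n$ maximal cliques, and these can be listed in polynomial time. Recognition is completed by the polynomial tests for strongly and restricted unimodular matrices [6, 16].

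System (2) can be separated by minimizing the submodular function $f(S)-x(S)$ over the subsets of each maximal clique. The ellipsoid method therefore gives a rational optimal solution $y$ of (1) in polynomial time [11].

i) Take a most expensive clique in the support of $y$, and extend it to any maximal clique $M$. By Lemma 3.1, some optimal solution $y'$ is supported on a greedy sequence and has $y'_M>0$. By Lemma 3.3 and Berge's theorem, $y'$ is a convex combination of partitions into cliques. All of them are optimal, and one uses $M$. Output $M$ and continue with $G-M$, which is again strongly unimodular.

ii) Start with the family $\mathcal H$ of maximal cliques. Let $\lambda(\mathcal H)$ be the value of (1) when only subsets of members of $\mathcal H$ may be used. It can be computed as above, and by Theorem 6.1 it is attained by a partition.

Assign each part of this partition to a member containing it. A vertex is then needed in only one member. So if $v$ lies in several members, it can be deleted from one of them without changing $\lambda$, and we find such a member by trying each. Deletion creates no ring, so we may repeat until the members are disjoint. Since $f$ is subadditive, the non-empty members then form an optimal partition. □

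In particular, max-coloring and probabilist coloring with rational data are polynomial in complements of strongly unimodular graphs, and hence in complements of Ptolemaic graphs. The hypothesis on $f$ in case i) cannot be weakened to that of case ii), unless P = NP.

**Proposition 7.2** *[PCliqW] is NP-hard for Ptolemaic graphs and polymatroid rank functions.*

**Proof** Let $\Gamma$ be a graph on $V$ with $m$ edges and three terminals. It is NP-hard to split $V$ into three parts, one per terminal, with as few edges as possible between the parts [7].

Let $G$ be the complete graph on $V$ minus the three edges joining terminals. It is chordal and has no induced path on four vertices, so it is Ptolemaic. For $S\neq\emptyset$ put $f(S)=d(S)+m|S|+2m+1$, where $d(S)$ counts the edges of $\Gamma$ leaving $S$. With $f(\emptyset)=0$, this is a polymatroid rank function.

A partition into $q\ge3$ cliques, with $c\le m$ edges of $\Gamma$ between its parts, costs $2c+m|V|+q(2m+1)$. An optimal partition therefore has $q=3$ and minimizes $c$. □

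## 8 Conclusion and extension

The step from submodular to value-polymatroidal costs corresponds exactly to the step from restricted to strongly unimodular clique matrices. In particular, the failure of the min-max formula on interval graphs, observed in [10], can occur only in the presence of an induced gem.

Theorem 2.3 also gives a formula when each vertex must be covered a prescribed number of times, since system (2) is TDI. Theorem 3.4 relies on balancedness and covers unit demands only. We leave open for which graphs system (2) is TDI, or box-TDI, for every value-polymatroidal cost. By Theorems 2.1 and 2.3, both classes contain the restricted unimodular graphs and are contained in the strongly unimodular graphs.
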